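# The breakdown horizon of least squares forecasts for stable and unstable processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expansions for the mean square error of an iterated autoregressive forecast usually hold the horizon fixed. This paper finds the horizon at which that error breaks down. The process may have real or complex unit roots of any multiplicity, and the disturbances have tails like $\exp(-\kappa|x|^\alpha)$ with $0<\alpha<2$. We prove that with $n$ observations there is a sharp threshold $\tau^*n^\gamma$. Below it, the least squares forecast is asymptotically as good as the forecast with known parameters. Above it, the mean square error becomes exponentially large. The exponent is $\gamma=2\alpha/(2+\alpha)$ if every root is a unit root, and $\gamma=\alpha/2$ otherwise. The constant $\tau^*$ is given by a variational formula. For a random walk with Laplace disturbances the threshold is about $1.54\,n^{2/3}$, and one superfluous lag changes it to about $4.46\,n^{1/2}$. The adaptive (direct) forecast does not break down at these horizons.

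## 1. Introduction

Long term forecasts are commonly made by iterating a fitted one-step equation. Consider the AR($p$) process

$$y_t=\beta_1y_{t-1}+\cdots+\beta_py_{t-p}+\epsilon_t,\qquad y_t=0\ \text{ for }t\le0,\tag{1}$$

where $\phi(z)=1-\beta_1z-\cdots-\beta_pz^p$ has no root inside the unit circle. We allow $\beta_p=0$, so the fitted order $p$ may exceed the true order.

Put $Y_t=(y_t,\dots,y_{t-p+1})'$ and $e_1=(1,0,\dots,0)'$. Then $Y_t=AY_{t-1}+e_1\epsilon_t$, where $A$ is the companion matrix with first row $\beta'$. The least squares estimate is

$$\hat\beta_n=V_n^{-1}\sum_{t=1}^nY_{t-1}y_t,\qquad V_n=\sum_{t=1}^nY_{t-1}Y_{t-1}'.$$

If $\hat A$ is its companion matrix, the Box–Jenkins, or plug-in, forecast is $\hat y_{n+h}=e_1'\hat A^hY_n$. We compare it with the forecast that knows $\beta$ through

$$r_n(h)=\frac{E(y_{n+h}-\hat y_{n+h})^2}{\sigma_h^2},\qquad \sigma_h^2=\sigma^2\sum_{j=0}^{h-1}\psi_j^2,\tag{2}$$

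where $\sigma^2=E\epsilon_t^2$ and $\psi_j=e_1'A^je_1$.

Lin and Wei [13] study the accumulated one-step cost of least squares, to which a unit root contributes more than a stable root. They also simulate forecasts up to 60 steps ahead. They report that little is lost by fitting an extra lag, or by estimating a unit root instead of imposing it. We ask for how long a horizon this remains true, and how the answer depends on the roots.

For fixed $h$, forecast errors are analyzed by Fuller and Hasza [7] and Ing [10]. Ing, Lin and Yu [11] obtain the $1/n$ term of $r_n(h)$ when there is one unit root, under a moment condition that grows with $h$. Bao [3] finds that for the stationary AR(1) the expansion is robust to nonnormality. For $h$ proportional to $n$, Phillips [15] and Kemp [12] derive limit distributions, but these do not control (2). Hoque, Magnus and Pesaran [9] show that for the Gaussian AR(1) the mean square error exists only up to about half the sample size. Bercu [4] gives the large deviations of the estimate in that model. We know of no earlier result locating the breakdown for non-Gaussian disturbances with all moments finite.

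In this paper the disturbance density satisfies

$$\log f(x)\sim-\kappa|x|^\alpha\quad\text{as }|x|\to\infty,\qquad \kappa>0,\quad0<\alpha<2.\tag{3}$$

We speak of **Case U** when all $p$ eigenvalues of $A$ have modulus one, and of **Case S** otherwise. We prove that the first horizon at which $r_n(h)$ exceeds any given constant greater than one is asymptotic to $\tau^*n^\gamma$, where

$$\gamma=\frac\alpha2\ \text{ in Case S},\qquad \gamma=\frac{2\alpha}{2+\alpha}\ \text{ in Case U}.\tag{4}$$

The second exponent is the larger. Thus the purely unstable processes, which are the more costly at one step, can be forecast further ahead.

The breakdown is caused by a few large disturbances at the end of the sample, which make the fitted model explosive. If some combination of the regressors is stationary, disturbances of order $\sqrt n$ suffice. If none is, they must be larger, and the most likely route has the series stay unusually close to zero beforehand.

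Section 2 defines $\tau^*$ and proves the theorem. Section 3 draws its implications and computes two constants. Section 4 treats the adaptive forecast, and Section 5 gives conclusions.

## 2. Main theorem

Throughout, the $\epsilon_t$, $t\ge1$, are i.i.d. with mean zero and a bounded density satisfying (3). We set $\epsilon_t=0$ for $t\le0$ and take $n$ large. Positive constants $c,C$ may depend on the model and on quantities held fixed, but not on $n$ or $h$. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\preceq$ for the positive semidefinite order. Let

$$s=n^\gamma,\qquad R=s^{1/\alpha},\qquad \Gamma_L=\sum_{j=0}^{L-1}A^je_1e_1'A'^j.$$

Then $R^2=n$ in Case S and $R^2=n^2/s$ in Case U.

We first define a set $\mathcal P$ of matrices and a function $J$.

* **Case S.** The vectors $u$ with $\sup_Lu'\Gamma_Lu<\infty$ form an $A'$-invariant space $\mathcal S$. Its dimension $k$ is the number of eigenvalues of $A$ inside the unit circle. Let $u_1,\dots,u_k$ be a basis that is orthonormal for the inner product $\lim_L\sigma^2u'\Gamma_Lv$. Then $\mathcal P$ consists of the single matrix $\sum u_iu_i'$, and $J\equiv0$. For a stable process this matrix is the inverse of the stationary covariance of $Y_t$.
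* **Case U.** For each distinct eigenvalue $\zeta$, let $l_\zeta^*A=\zeta l_\zeta^*$ and $l_\zeta^*e_1=1$. Then $\mathcal P$ consists of the matrices $\sum_\zeta\omega_\zeta l_\zeta l_\zeta^*$ with $\omega_\zeta=\omega_{\bar\zeta}\ge0$. For any matrix $P$, put $J(P)=\sigma^2P_{11}/8$.

For a finite real sequence $x=(x_1,\dots,x_N)$, let $X_0=0$ and $X_j=AX_{j-1}+e_1x_j$. For $P\in\mathcal P$ define

$$\beta(P,x)=\beta+(I+PW)^{-1}Pw,\qquad W=\sum_{j=1}^NX_{j-1}X_{j-1}',\quad w=\sum_{j=1}^NX_{j-1}x_j.\tag{5}$$

Let $\rho(P,x)$ be the spectral radius of the companion matrix of $\beta(P,x)$, and set

$$\Lambda(P,x)=J(P)+\kappa\sum_j|x_j|^\alpha,\qquad \tau^*=\inf_{\rho(P,x)>1}\frac{\Lambda(P,x)}{2\log\rho(P,x)}.\tag{6}$$

Here $Rx$ represents a final burst of disturbances, and $P$ the value of $R^2V^{-1}$ before the burst. The resulting estimate is $\beta(P,x)$, and the event has probability about $e^{-s\Lambda(P,x)}$.

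The first three lemmas bound the design matrix and the leverage of the last observation. The use of the Cayley–Hamilton theorem for powers of $A$ follows Ghai et al. [8].

**Lemma 1.** *Let $g_j=u'A^jv$, $G_L=\sum_{j=0}^{L-1}g_j^2$ and $N\ge L\ge2p$. Then $g_L^2\le CG_L/L$ and $G_N\le(N/L)^CG_L$. In Case U, also $g_j^2\le CG_L/L$ for $0\le j<L$. The constants depend only on $p$.*

*Proof.* The characteristic polynomial of $A^r$ has coefficients bounded by $2^p$. Hence $g_j^2\le C\sum_{i=1}^pg_{j-ir}^2$ for $1\le r\le j/p$. Average over $r$. Each index occurs at most $p$ times, so $g_j^2\le CG_j/j$ for $j\ge p$. Thus $G_{j+1}\le(1+1/j)^CG_j$.

This proves the first two claims, and the third for $j\ge L/2$. For $j<L/2$ in Case U, argue in the same way with $A^{-r}$, $1\le r\le(L-1-j)/p$. □

The matrix $(e_1,Ae_1,\dots,A^{p-1}e_1)$ is invertible. So for $N\ge L\ge2p$,

$$cI\preceq\Gamma_L\preceq\Gamma_N\preceq(N/L)^C\Gamma_L,\qquad\text{and in Case U}\quad\Gamma_N\succeq c(N/L)\Gamma_L.\tag{7}$$

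Next fix $t\le n$ and put $U_j=Y_{t-L+j}-A^jY_{t-L}$. Lemma 1 with $v=Y_{t-L}$ gives

$$(u'Y_t)^2\le\frac CL\,u'V_nu+\frac CL\sum_{j<L}(u'U_j)^2+2(u'U_L)^2.\tag{8}$$

In particular, with $C_L$ depending on $L$,

$$(u'Y_t)^2\le\frac CL\,u'V_nu+C_L|u|^2\sum_{t-L<j\le t}\epsilon_j^2.\tag{9}$$

For $\mathcal T\subset\{1,\dots,n\}$, let $V_{\mathcal T}$ be $V_n$ with the terms $t\in\mathcal T$ removed. The next proof combines the block argument of Simchowitz et al. [16] with a covering argument of the kind used by Findley and Wei [6].

**Lemma 2.** *Let $1\le m\le n/(4p)$ be an integer, $L=\lfloor n/(2m)\rfloor$ and $|\mathcal T|\le m/2$. Then*

$$\Pr(V_{\mathcal T}\succeq cn\Gamma_L)\ge1-Ce^{-cm}.\tag{10}$$

*Moreover,*

$$\Pr(\lambda_{\min}(V_n)\le x)\le x^{cn}\qquad\text{for }0<x\le c.\tag{11}$$

*Proof.* Fix $u$ with $u'\Gamma_Lu=1$. Split $\{0,\dots,2mL-1\}$ into $m$ blocks of length $2L$. Let $t$ lie in the second half of a block, and condition on the past at the start of the block. Then $u'Y_t$ has variance at least $\sigma^2$, and its fourth moment is at most $C$ times the square of its second moment. By the Paley–Zygmund inequality, $(u'Y_t)^2\ge\sigma^2/2$ with conditional probability at least $c$.

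The sum of $(u'Y_t)^2$ over the block therefore exceeds $cL$ with conditional probability at least $c$. At least $m/2$ blocks lose no term in $V_{\mathcal T}$. Comparison with a binomial variable gives $\Pr(u'V_{\mathcal T}u\le c_1n)\le e^{-c_1m}$.

Let $\tilde V=n^{-1}\Gamma_L^{-1/2}V_{\mathcal T}\Gamma_L^{-1/2}$ and $a=c_1/(2p)$. By (7) and Markov's inequality, $\Pr(|\tilde V|>e^{2am})\le Cm^Ce^{-2am}$. The unit sphere has a net of mesh $\frac12\sqrt{c_1}e^{-am}$ with at most $Ce^{pam}$ points. A union bound over this net proves (10).

For (11), let $|u|=1$. Since $\max_{j<p}|u'A^je_1|\ge c$, the density of $u'Y_t$ given the past at time $t-p$ is bounded by $C$. Hence, for small $x$,

$$\Pr(u'V_nu\le4x)\le(C\sqrt x)^{\lfloor(n-1)/p\rfloor}\le x^{c_2n}.$$

With $a=c_2/(2p)$ we also have $\Pr(|V_n|>x^{-2an})\le n^Cx^{2an}$. Now use a net of mesh $x^{an+1/2}$. □

Define

$$\ell_n=Y_n'V_n^{-1}Y_n,\qquad Q_n=(\hat\beta_n-\beta)'V_n(\hat\beta_n-\beta),\qquad B_n=n\,|\Gamma_n^{1/2}V_n^{-1}\Gamma_n^{1/2}|.$$

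**Lemma 3.**

*(a) For each fixed $q$, $\|B_n\|_q$ and $\|Q_n\|_q$ are bounded for large $n$.*

*(b) $\Pr(n\ell_n>x)\le C\exp(-cx^\gamma)$ for $0\le x\le n$.*

*(c) For each fixed $\theta>0$, $\|\ell_n\|_{\theta s}$ is bounded for large $n$.*

*Proof.* We use the inequality

$$\Big\|\sum a_i\epsilon_i\Big\|_q\le Cq^{1/\alpha}|a|,\qquad q\ge1.\tag{12}$$

To prove it, take $q$ even, symmetrize and expand the power. If $z$ is standard normal and $2j\le q$, then $E\epsilon_1^{2j}\le(Cj)^{2j/\alpha}\le(Cq^{1/\alpha-1/2})^{2j}Ez^{2j}$. Termwise comparison with a normal sum gives (12).

(a) By (7) and (10), $\Pr(B_n>Cm^C)\le Ce^{-cm}$ for $m\le n/(4p)$. The remaining tail is controlled by $B_n\le n^C/\lambda_{\min}(V_n)$ and (11). Also $Q_n\le n^{-1}B_n|\sum\Gamma_n^{-1/2}Y_{t-1}\epsilon_t|^2$. Every fixed norm of this sum is $O(\sqrt n)$, by Burkholder's inequality and (12).

(b) It suffices to bound $\Pr(n\ell_n>Cx)$ for integers $1\le x\le n/(4p)$. Let $L=\lfloor n/(2x)\rfloor$. Take $m=x$ in Case S and $m=\lceil x^\gamma\rceil$ in Case U. By (10) and (7), $V_n\succeq cn(x/m)\Gamma_L$ except with probability $Ce^{-cm}$. Then (8) at $t=n$ gives

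$$n\ell_n\le Cx+\frac{Cm}{x}\,\Xi,\qquad \Xi=|\Gamma_L^{-1/2}U_L|^2+\frac1L\sum_{j<L}|\Gamma_L^{-1/2}U_j|^2.$$

By (12), $\|\Xi\|_q\le Cq^{2/\alpha}$. Therefore

$$\Pr(\Xi>x^2/m)\le C\exp\{-c(x^2/m)^{\alpha/2}\}\le C\exp(-cx^\gamma),$$

where in Case U we used $(2-\gamma)\alpha/2=\gamma$.

(c) Let $q=2\theta s$ and $\lambda=\lambda_{\min}(V_n)$. By (9), $\ell_n\le C+C\lambda^{-1}\sum_{n-2p<j\le n}\epsilon_j^2$. Since $\|\epsilon_1^2\|_q=O(R^2)$, it suffices to show that $\|\lambda^{-1}\|_q=O(R^{-2})$.

For small $c_0$, Lemma 2 shows that the event $\lambda<c_0n$ contributes at most $e^{-cn}\le R^{-2q}$ to $E\lambda^{-q}$. This settles Case S. In Case U, (7) and (10) give $\Pr(n^2/\lambda>Cm)\le Ce^{-cm}$ for $m\le n/(4p)$. On the event $\lambda\ge c_0n$, the $L^q$ norm of $\lambda^{-1}$ is therefore $O(q/n^2)=O(R^{-2})$. □

To find the exact constant we separate the large disturbances from the others. Augeri [2] uses such a separation for the largest eigenvalue of a Wigner matrix with tails like (3). Put

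$$\xi_t=\epsilon_t/R,\qquad\eta_t=V_n^{-1/2}Y_t,\qquad P_{\mathcal T}=R^2V_{\mathcal T}^{-1}.$$

Let $K_n=(\log n)^{2/\alpha}$ and $\mathcal B=\{t\le n:|\epsilon_t|>K_n\}$. Let $\nu=\sigma^2$ in Case S and $\nu=0$ in Case U. Denote by $\Omega_n(\theta,K)$ the event on which the following hold, the last two for every $\mathcal T$ with $|\mathcal T|\le\log n$:

* (G1) $\sum_{t\in\mathcal B}|\xi_t|^\alpha\le K$;
* (G2) $\big|\sum_{t\notin\mathcal B}\xi_t^2-\nu\big|+\big|\sum_{t\notin\mathcal B}\eta_{t-1}\xi_t\big|\le1/\log n$;
* (G3) $V_{\mathcal T}\succeq(R^2/K)I$;
* (G4) $J(P_{\mathcal T})+\kappa\sum_{t\in\mathcal T}|\xi_t|^\alpha\le\theta$.

**Lemma 4.** *For every $\theta>0$ there is a $K$ such that $\Pr(\Omega_n(\theta,K)^c)\le e^{-(\theta-o(1))s}$.*

*Proof.* There are only $e^{o(s)}$ sets $\mathcal T$, so we may treat them one at a time.

By (3), $E\exp(\frac\kappa2|\epsilon_1|^\alpha1_{\{|\epsilon_1|>K_n\}})\le1+1/n$. Hence (G1) fails with probability at most $e^{1-\kappa Ks/2}$. On (G1) we have $|V_n|\le n^C$.

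For (G3) use (7) and (10). Take $m=\lfloor n/(4p)\rfloor$ in Case S, and $m$ a large multiple of $s$ in Case U.

In Case U, (G2) always holds, because $nK_n^2/R^2\le n^{-c}$ and $\sum|\eta_{t-1}|^2=p$. In Case S, Hoeffding's inequality handles the first term of (G2). For the second, let $\epsilon_t^0$ be $\epsilon_t1_{\{t\notin\mathcal B\}}$ minus its mean, which is $O(1/n)$. These are martingale differences with range at most $2K_n$. The self-normalized inequality [1, Theorem 1] then states that, with probability at least $1-e^{-\theta s}$,

$$\Big|(I+V_n)^{-1/2}\sum Y_{t-1}\epsilon_t^0\Big|^2\le K_n^2\{\log\det(I+V_n)+2\theta s\}.$$

Together with (G1) and (G3), this makes the second term $O(K_n\sqrt{s/n})$.

We turn to (G4). Since $E\exp(\kappa_1|\epsilon_1|^\alpha)<\infty$ for every $\kappa_1<\kappa$,

$$\Pr\Big(\kappa\sum_{t\in\mathcal T}|\xi_t|^\alpha\ge\theta_1\Big)\le e^{-(\theta_1-o(1))s}.\tag{13}$$

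This finishes Case S.

In Case U, fix $v>0$ and let $L=\lfloor(n/s)\log^2n\rfloor$. By (7) and (10) with $m=\lceil s\log n\rceil$, we may assume that $V_{\mathcal T}\succeq n(\log n)^{-C}\Gamma_L$. If $(P_{\mathcal T})_{11}\ge1/v$, there is a $u$ with $u'e_1=1$ and $u'V_{\mathcal T}u\le vR^2$. Such a $u$ belongs to

$$\mathcal U=\{u:\ u'e_1=1,\ u'\Gamma_Lu\le v(n/s)\log^Cn\}.$$

Put $a=\sigma/(2v)$ and $\mu=(as/n)^2$. We claim that, uniformly in $u\in\mathcal U$ and $\mathcal T$,

$$E\big[\exp(-\tfrac\mu2u'V_{\mathcal T}u)\,\big|\,\epsilon_t,\ t\in\mathcal T\big]\le e^{-(\sigma a/2-o(1))s}.\tag{14}$$

Consider a block of $L$ consecutive times. Given the past, the vector of values $u'Y_t$ on the block is a constant plus $G\epsilon$. Here $\epsilon$ holds the disturbances of the block, and $G$ is lower triangular with entries $u'A^{i-j}e_1$. For a standard normal vector $z$ we have $e^{-\mu|y|^2/2}=Ee^{i\sqrt\mu z'y}$. So the block contributes a factor of at most

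$$E\prod_{j=1}^L\big|\hat f(\sqrt\mu\,(G'z)_j)\big|,$$

where $\hat f$ is the characteristic function of $\epsilon_1$. Each argument is normal with variance at most $\mu u'\Gamma_Lu\le n^{-c}$. Also $\log|\hat f(x)|\sim-\sigma^2x^2/2$ near zero. The factor is therefore at most

$$\Delta^{-1/2}+\exp(-n^{c}),\qquad\Delta=\det(I+\mu_1GG'),\quad\mu_1=(1-o(1))\sigma^2\mu.$$

To bound $\Delta$, run (1) with standard normal disturbances, and observe $\sqrt{\mu_1}\,u'Y_j$ in independent standard normal noise. Let $\Sigma_j$ be the covariance of the state at time $j$ given the earlier observations. Put $a_j=\mu_1u'\Sigma_ju$, so that $\Delta=\prod_{j=1}^L(1+a_j)$. We have $\Sigma_L\preceq\Gamma_L$, and $\Sigma_p\succeq\Gamma_p/2$ because $\mu_1u'\Gamma_pu\to0$. For $j\ge p$ the Kalman recursion reads

$$\Sigma_{j+1}-e_1e_1'=A(\Sigma_j^{-1}+\mu_1uu')^{-1}A'.$$

Let $b_j=e_1'\Sigma_j^{-1}e_1$. Since $|\det A|=1$,

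$$(1+a_j)(1-b_{j+1})=\det\Sigma_j/\det\Sigma_{j+1}.$$

Multiplying these equations gives $\Delta\ge n^{-C}\prod_{p<j\le L}(1+b_j)$. By the Cauchy–Schwarz inequality, $a_jb_j\ge\mu_1(u'e_1)^2=\mu_1$. Hence

$$\Delta^2\ge n^{-C}\prod_{p<j\le L}(1+a_j)(1+b_j)\ge n^{-C}(1+\sqrt{\mu_1})^{2(L-p)}.$$

So the factor is at most $\exp\{-(\sigma a/2-o(1))\log^2n\}$. There are $(1-o(1))s/\log^2n$ disjoint blocks in $\{1,\dots,n-1\}$ that avoid $\mathcal T\cup(\mathcal T-1)$. Successive conditioning proves (14).

By (14) and Markov's inequality, the event $u'V_{\mathcal T}u\le(v+o(1))R^2$ has conditional probability at most $\exp\{-(\sigma^2/(8v)-o(1))s\}$. Since $|V_n|\le n^C$ on (G1), it is enough to test $u$ in a net of $\mathcal U$ of polynomial size. Now use (13) and write $\theta_2=\sigma^2/(8v)$. Outside the events already discarded,

$$\kappa\sum_{t\in\mathcal T}|\xi_t|^\alpha\ge\theta_1\quad\text{and}\quad J(P_{\mathcal T})\ge\theta_2$$

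hold together with probability at most $e^{-(\theta_1+\theta_2-o(1))s}$. A union bound over an arbitrarily fine finite grid of pairs $(\theta_1,\theta_2)$ completes the proof. □

The next lemma is deterministic.

**Lemma 5.** *Fix $\theta$ and $K$, and choose an outcome in $\Omega_n(\theta,K)$ for each $n$ in an infinite sequence.*

*(a) The estimates $\hat\beta_n$ are bounded. Each of their limit points is a limit of vectors $\beta(P,x)$ with $P\in\mathcal P$ and $\limsup\Lambda(P,x)\le\theta$.*

*(b) If $\mathcal B$ is empty for all the chosen outcomes, then every limit point of $R^2V_n^{-1}$ lies in $\mathcal P$, and $V_n^{-1/2}A^jY_n\to0$ for each fixed $j\ge0$.*

*Proof.* Let $F_n=RV_n^{-1/2}$, $D_n=V_n^{-1/2}AV_n^{1/2}$ and $g_n=\sum\eta_{t-1}\xi_t$. Then

$$\eta_t=D_n\eta_{t-1}+F_ne_1\xi_t,\qquad\sum_{t=1}^n\eta_{t-1}\eta_{t-1}'=I,\qquad\hat\beta_n-\beta=F_ng_n.\tag{15}$$

By (G1)–(G3), $F_n$ and $\sum\xi_t^2$ are bounded. Hence $g_n$ is bounded, and so is $\eta_n$ by (9). Since $\operatorname{tr}D_nD_n'=\sum|D_n\eta_{t-1}|^2$, the matrices $D_n$ are bounded too.

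Pass to a subsequence on which $F_n,D_n,g_n$ tend to $F,D,g$. Then $DF=FA$, and $D$ has the characteristic polynomial of $A$. Apply (9) with $u=V_n^{-1/2}v$, and let first $n$ and then $L$ tend to infinity. This gives

$$\max_{t\le n}|v'\eta_t|\to0\quad\text{if }Fv=0.\tag{16}$$

If $\mathcal B$ is empty, then $\max|\xi_t|\to0$, and the same conclusion holds for every $v$.

*Step 1.* We show that for positive definite $H$,

$$H=DHD'+\nu Fe_1e_1'F\quad\text{implies}\quad FH^{-1}F\in\mathcal P.\tag{17}$$

Put $M=H^{-1/2}F$ and $O=H^{-1/2}DH^{1/2}$. Then $OM=MA$, $I-OO'=\nu Me_1e_1'M'$ and $FH^{-1}F=M'M$.

In Case U the matrix $O$ is orthogonal. Diagonalize it by a unitary matrix $U$. Each row of $U^*M$ is then a multiple of some $l_\zeta^*$, so the real matrix $M'M$ lies in $\mathcal P$.

In Case S the matrix $O$ is a contraction. It is therefore the orthogonal sum of an orthogonal map and a map of spectral radius less than one, the latter acting in dimension $k$. Thus $\sigma^2M\Gamma_LM'=I-O^LO'^L$ tends to an orthogonal projection of rank $k$. After $M$ is multiplied on the left by an orthogonal matrix, $k$ of its rows form an orthonormal basis of $\mathcal S$ and the others vanish. Again $M'M\in\mathcal P$.

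Part (b) now follows. We have $D_n^j\eta_n\to0$. Summing $\eta_t\eta_t'$ in (15) and using (G2) shows that $H=I$ satisfies the equation in (17).

*Step 2.* For (a), fix $\delta\in(0,1)$. Mark the time $n$ and every time with $|\xi_t|>\delta$. By (G1) there are at most $N_\delta=1+K\delta^{-\alpha}$ marked times. Choose $\delta_1>0$ with $N_\delta\delta_1^\alpha\le\delta$, and call $t$ quiet if $|\eta_t|\le\delta_1$. Time $0$ is quiet, and at most $C/\delta_1^2$ times are not.

Cut $(0,n]$ at the quiet times into intervals $(t_1,t_2]$. Let $\mathcal T$ be the union of those that contain a marked time. Its size is bounded in $n$. Pass to a further subsequence on which the number and lengths of these intervals are constant, and the values of $\xi_t$ and $\eta_t$ on them, endpoints included, converge. Then $V_n^{-1/2}V_{\mathcal T}V_n^{-1/2}$ tends to a matrix $H_\delta\preceq I$.

By (16), the limiting $\eta_t$ lie in the range of $F$, so $H_\delta$ is the identity on the kernel of $F$. By (G3), $H_\delta\succeq F^2/K$. Hence $H_\delta\succeq cI$ with $c$ independent of $\delta$, and $P_{\mathcal T}\to FH_\delta^{-1}F$.

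Write $o_\delta$ for quantities that tend to zero with $\delta$ after $n\to\infty$. Since $\sum_{t\in\mathcal B\setminus\mathcal T}\xi_t^2\le K\delta^{2-\alpha}$, (G2) gives

$$\sum_{t\notin\mathcal T}\xi_t^2=\nu+o_\delta,\qquad\sum_{t\notin\mathcal T}\eta_{t-1}\xi_t=o_\delta.$$

The complement of $\mathcal T$ consists of at most $N_\delta$ intervals with quiet endpoints. So $\sum_{t\notin\mathcal T}(\eta_t\eta_t'-\eta_{t-1}\eta_{t-1}')=o_\delta$. By (15),

$$H_\delta=DH_\delta D'+\nu Fe_1e_1'F+o_\delta.\tag{18}$$

*Step 3.* Form a finite sequence $x$ by listing, in order, the limiting $\xi_t$ on the intervals of $\mathcal T$. Note that $FX_j=DFX_{j-1}+Fe_1x_j$, which is the limiting recursion in (15).

Before each interval, insert $p$ further entries that move $FX_j$ to the initial value of $\eta$ for that interval. The move starts from the final value on the preceding interval, or from $0$ for the first. Both values lie in the range of $F$, which is $D$-invariant, and have norm at most $\delta_1$. Since $(e_1,\dots,A^{p-1}e_1)$ is invertible, the inserted entries and the intermediate $FX_j$ can be taken to be $O(\delta_1)$.

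With $W$ and $w$ as in (5), and using (G4), we obtain

$$FWF=I-H_\delta+o_\delta,\qquad Fw=g+o_\delta,\qquad J(FH_\delta^{-1}F)+\kappa\sum|x_j|^\alpha\le\theta+o_\delta.$$

Let $\delta\to0$ along a sequence on which $H_\delta\to H$. By (17) and (18), $P=FH^{-1}F$ lies in $\mathcal P$. Then $\limsup\Lambda(P,x)\le\theta$ and

$$\beta(P,x)-\beta=F(H+FWF)^{-1}Fw\to Fg=\lim(\hat\beta_n-\beta).\qquad\square$$

Let $\hat\rho_n$ be the spectral radius of $\hat A$. The last lemma supplies the matching lower bound. It uses the block method for small deviations of Mogulskii [14].

**Lemma 6.** *If $P\in\mathcal P$ and $r<\rho(P,x)$, then $\Pr(\hat\rho_n>r)\ge e^{-(\Lambda(P,x)+o(1))s}$.*

*Proof.* Fix $\delta>0$ and let $\Omega_n=\Omega_n(J(P)+\delta,K)$, with $K$ from Lemma 4. We first find events $E_n\subset\Omega_n\cap\{\mathcal B=\emptyset\}$ with $\Pr(E_n)\ge e^{-(J(P)+o(1))s}$, on which every limit point of $R^2V_n^{-1}$ is within $C\delta$ of $P$.

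In Case S take $E_n=\Omega_n\cap\{\mathcal B=\emptyset\}$. Its probability tends to one, and Lemma 5(b) applies.

In Case U write $P=\sum\omega_\zeta l_\zeta l_\zeta^*$. The variables $S_t^\zeta=l_\zeta^*Y_t$ satisfy $S_t^\zeta=\zeta S_{t-1}^\zeta+\epsilon_t$. We claim that

$$\Pr\Big(\mathcal B=\emptyset,\ \ \omega_\zeta\sum_{t<n}|S_t^\zeta|^2\le R^2\text{ for all }\zeta\Big)\ge e^{-(J(P)+o(1))s}.\tag{19}$$

Only the $\zeta$ with $\omega_\zeta>0$ and $\operatorname{Im}\zeta\ge0$ matter. Measure time in units of $n/s$ and space in units of $\sqrt{n/s}$. By the functional central limit theorem of Chan and Wei [5], the processes $\zeta^{-t}S_t^\zeta$ converge jointly on bounded time intervals to independent Brownian motions. For real $\zeta$ the variance is $\sigma^2$. For nonreal $\zeta$ the real and imaginary parts are independent, each with variance $\sigma^2/2$.

For a real Brownian motion $Z$ with variance $a$, uniformly in $|Z_0|\le1$,

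$$\Pr\Big(\int_0^LZ_t^2\,dt<vL,\ |Z_L|<\tfrac12\Big)\ge e^{-(a/(8v)+o(1))L}\qquad(L\to\infty).\tag{20}$$

Indeed, add the drift $-bZ$ with $b$ slightly above $a/(2v)$. Under the new law the event has probability bounded below, by ergodicity, and the logarithm of the Girsanov density is $bL/4+o_p(L)$.

Apply (20) with $v$ slightly below $1/\omega_\zeta$ for real $\zeta$, and slightly below $1/(2\omega_\zeta)$ for each part when $\zeta$ is nonreal. The rates add up to a number arbitrarily close to $\sigma^2\sum_\zeta\omega_\zeta/8=J(P)$.

Fix a large $L$, and consider a block of rescaled length $L$ that starts with all rescaled $|S^\zeta|\le1$. The constraints in (20) are open and the set of starting points is compact. So for large $n$, uniformly in the start, the block has probability at least half the product of the Brownian bounds of meeting all the constraints and containing no time of $\mathcal B$. It then ends with all $|S^\zeta|\le1$. Multiplying over $(1+o(1))s/L$ blocks and letting $L\to\infty$ proves (19).

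Let $E_n$ be the intersection of $\Omega_n$ with the event in (19). By Lemma 4 it has the required probability. On $E_n$, a limit point of $R^2V_n^{-1}$ has the form $\sum\tilde\omega_\zeta l_\zeta l_\zeta^*$, by Lemma 5(b). We have $V_n^{-1}\succeq l_\zeta l_\zeta^*/(l_\zeta^*V_nl_\zeta)$, and the $l_\zeta$ are linearly independent. Hence $\tilde\omega_\zeta\ge\omega_\zeta$. By (G4) with $\mathcal T$ empty, $\sum\tilde\omega_\zeta\le\sum\omega_\zeta+8\delta/\sigma^2$. So the limit point is within $C\delta$ of $P$.

In both cases, now require also that $|\epsilon_{n+j}-Rx_j|\le K_n$ for $j=1,\dots,N$. This event is independent of $E_n$, and by (3) it has probability $\exp\{-(\kappa\sum|x_j|^\alpha+o(1))s\}$. Along any sequence of such outcomes with $RV_n^{-1/2}\to F$, Lemma 5(b) gives $V_n^{-1/2}Y_{n+j}\to FX_j$. Hence, by (G2),

$$\hat\beta_{n+N}\to\beta+F(I+FWF)^{-1}Fw=\beta(F^2,x).$$

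If $\delta$ is small, continuity gives $\hat\rho_{n+N}>r$ on these outcomes for all large $n$. □

We can now locate the breakdown.

**Theorem 1.** *Suppose that (1) has no explosive root, and that the disturbances are i.i.d. with mean zero and a bounded density satisfying (3). Let $\gamma$ and $\tau^*$ be given by (4) and (6). Then $0<\tau^*<\infty$, and the following hold.*

*(i) If $\tau<\tau^*$, there is a $C$ such that for all large $n$,*

$$1\le r_n(h)\le1+Ch/n\qquad\text{for all }h\le\tau n^\gamma.$$

*(ii) If $\tau>\tau^*$, there is a $c>0$ such that for all large $n$,*

$$\max_{h-p<j\le h}r_n(j)\ge e^{ch}\qquad\text{for all }h\ge\tau n^\gamma.$$

*Proof.* The residuals $\hat\epsilon_t$ satisfy $Y_t=\hat AY_{t-1}+e_1\hat\epsilon_t$ and $\sum Y_{t-1}\hat\epsilon_t=0$. Therefore

$$\hat AV_n\hat A'\preceq V_n+Y_nY_n'\preceq(1+\ell_n)V_n.\tag{21}$$

In particular $\hat\rho_n^2\le1+\ell_n$.

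*The constant.* Let $1<r<\rho(P,x)$. Comparing Lemma 6 with Lemma 3(b) and (c) gives

$$\Lambda(P,x)\ge c\min(r^2-1,1)^\gamma,\qquad\Lambda(P,x)\ge\log(r^2-1)-C,$$

with constants independent of $P$, $x$ and $r$. Hence $\Lambda(P,x)\ge c\log r$, and $\tau^*>0$.

Some $P\in\mathcal P$ has $P_{11}>0$. In Case S this holds because a nonzero $A'$-invariant space cannot be orthogonal to $e_1$. For $x=(1,x_2)$ we get $\beta(P,x)=\beta+x_2Pe_1/(1+P_{11})$. The trace of its companion matrix is unbounded in $x_2$, so $\tau^*<\infty$.

*Proof of (i).* Put $d_h=e_1'(\hat A^h-A^h)Y_n$, so that $r_n(h)=1+Ed_h^2/\sigma_h^2$. Telescoping gives

$$d_h=\sum_{j=0}^{h-1}\psi_j\,(\hat\beta_n-\beta)'\hat A^{h-1-j}Y_n.$$

By (21), $|V_n^{-1/2}\hat AV_n^{1/2}|^2\le1+\ell_n$. Hence

$$\frac{d_h^2}{\sigma_h^2}\le\frac h{n\sigma^2}\,Q_n\,(n\ell_n)\,e^{h\ell_n}.\tag{22}$$

If $\ell_n\le\delta$ and $h\le\tau s$, then $h\ell_n\le\tau\delta^{1-\gamma}(n\ell_n)^\gamma$. Recall that $\gamma<1$. For a small fixed $\delta$, Lemma 3(a), (b) and the Cauchy–Schwarz inequality give

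$$E[d_h^2;\ \ell_n\le\delta]\le C\sigma_h^2h/n.$$

It remains to treat the event $\ell_n>\delta$, whose probability is at most $Ce^{-cs}$. Let $\bar\rho=\max(1,\hat\rho_n)$, choose $\tau<\tau_1<\tau^*$, and put $Z=2\tau_1\log\bar\rho$. Fix $\theta>0$. By Lemma 5(a) and (6), $Z\le\theta$ everywhere on $\Omega_n(\theta,K)$ for large $n$. So Lemma 4 gives

$$\Pr(Z>\theta)\le e^{-(\theta-o(1))s}.$$

By Lemma 3(c), $Ee^{2sZ}\le e^{C_1s}$ for some $C_1$, and thus $E[e^{sZ};Z>C_1]\le1$. Dividing $[0,C_1]$ into short intervals, we conclude that

$$E\bar\rho^{\,2\tau_1s}=Ee^{sZ}\le e^{o(s)}.$$

Through the matrix $\operatorname{diag}(\bar\rho^{\,i})$, $\hat A/\bar\rho$ is similar to a companion matrix with spectral radius at most one. Such a matrix has bounded entries, and its Schur form shows that its $h$th power has norm at most $Ch^p$. It follows that $d_h^2\le n^C|Y_n|^2\bar\rho^{\,2\tau s+2p}$. Every fixed moment of $|Y_n|$ is polynomial in $n$, so Hölder's inequality yields

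$$E[d_h^2;\ \ell_n>\delta]\le e^{o(s)}\Pr(\ell_n>\delta)^c\le e^{-cs}.$$

Since $\sigma_h^2\ge\sigma^2$, this proves (i).

*Proof of (ii).* Choose $P$, $x$ and $1<r<\rho(P,x)$ with $\Lambda(P,x)<2\tau\log r$. By Lemmas 2 and 6, the event $\{\hat\rho_n>r,\ V_n\succeq I\}$ has probability at least $e^{-(\Lambda(P,x)+o(1))s}$.

On this event let $l^*$ be a unit left eigenvector of $\hat A$ for an eigenvalue of largest modulus. By (21), $|l^*Y_n|^2\ge(\hat\rho_n^2-1)\,l^*V_nl\ge r^2-1$. So for $h\ge\tau s$,

$$E|\hat A^hY_n|^2\ge(r^2-1)\,r^{2h}\,e^{-(\Lambda(P,x)+o(1))s}\ge e^{ch}.$$

The coordinates of $\hat A^hY_n$ are the forecasts $\hat y_{n+j}$, $h-p<j\le h$. Both $Ey_{n+j}^2$ and $\sigma_j^2$ are at most polynomial in $h$, and (ii) follows. □

**Remark 1.** By (22) and Lemma 3, $d_h^2/\sigma_h^2=O_p(h/n)$ for all $h\le n$. The breakdown therefore cannot be seen in limit distributions. Near the threshold it is carried by events of probability at most $Ce^{-cn^\gamma}$, which a simulation of ordinary size will usually miss.

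**Remark 2.** Both exponents in (4) tend to one as $\alpha\uparrow2$. This is consistent with the Gaussian existence condition of [9]. The value $\alpha=2$ is not covered by the theorem.

## 3. Implications and applications of the main theorem

### 3.1. Unit roots and superfluous lags

In Case S write $\phi=\chi\pi$, where $\chi$ collects the unit roots. Then $\mathcal S$ is spanned by the coefficient vectors of $z^i\chi(z)$, $0\le i<k$. Substitution in (5) shows that the polynomial of $\beta(P,x)$ is $\chi$ times the corresponding polynomial for the AR($k$) model $\pi$. Hence $\tau^*$ is the constant of the differenced series. Once one stable root is present, unit roots have no effect on the threshold.

A superfluous lag gives $A$ a zero eigenvalue, and so moves a model from Case U to Case S. For the one-step accumulated cost in [13], an extra lag changes only the constant in front of the logarithm. For the breakdown horizon it changes the power of $n$.

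### 3.2. Laplace disturbances

**Corollary 1.** *Let $y_t$ be a random walk with Laplace disturbances. If an AR(1) is fitted, then $\gamma=2/3$ and*

$$\tau^*=\frac38\min_{t>0}\frac{(2e^t-2)^{2/3}}{\log\cosh t}\approx1.54.$$

*If an AR(2) is fitted, then $\gamma=1/2$ and*

$$\tau^*=\min_{\rho>1}\frac{\sqrt{2\rho(1+\rho)}}{\log\rho}\approx4.46.$$

*Proof.* By scaling, take $\kappa=1$ and $\sigma^2=2$.

For $p=1$, the value $P=0$ gives no explosive root. So write $P=1/v$. Then

$$J(P)=\frac1{4v},\qquad\beta(P,x)=\frac{v+\sum X_{j-1}X_j}{v+W}.$$

Suppose that $|\beta(P,x)|=\cosh t$ with $t>0$. Summing $2|X_{j-1}X_j|\le e^tX_{j-1}^2+e^{-t}X_j^2$ over $j$ gives

$$(v+W)\cosh t\le v+W\cosh t+\tfrac12e^{-t}X_N^2.$$

Thus $\sum|x_j|\ge|X_N|\ge\sqrt v\,(e^t-1)$. The paths $X_j=\sqrt v\,(e^t-1)e^{-t(N-j)}$, $1\le j\le N$, approach equality as $N\to\infty$. The minimum over $v$ of $1/(4v)+\sqrt v\,(e^t-1)$ is $\frac34(2e^t-2)^{2/3}$. This proves the first formula.

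For $p=2$, Section 3.1 reduces the problem to white noise fitted by an AR(1). There

$$\rho=\frac{|\sum x_{j-1}x_j|}{2+\sum_{j<N}x_j^2},\qquad\Lambda=\sum|x_j|.$$

Let $a=|x_i|=\max_{j<N}|x_j|$. In each product, bound the factor nearer to $i$ by $a$. This gives $\rho\le a(\Lambda-a)/(2+a^2)$, with equality when $N=2$. The least $\Lambda$ for a given $\rho$ is therefore

$$\min_{a>0}\{(1+\rho)a+2\rho/a\}=2\sqrt{2\rho(1+\rho)}.\qquad\square$$

### 3.3. Accumulated cost

Suppose that $h$-step forecasts are updated recursively from time $t_0$ to time $T$. The $h$-step analogue of the cost $C_T$ in [13] has expectation $\sigma_h^2\sum_{n=t_0}^T\{r_n(h)-1\}$.

For large $h$, Theorem 1 bounds this by $Ch\sigma_h^2\log T$, provided that $t_0\ge(h/\tau)^{1/\gamma}$ for a fixed $\tau<\tau^*$. If instead $t_0\sim(h/\tau)^{1/\gamma}$ with $\tau>\tau^*$, the first term alone is exponentially large at one of the horizons $h-p+1,\dots,h$. With Laplace disturbances, the initial estimation period must thus be of order $h^2$ in Case S and $h^{3/2}$ in Case U.

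## 4. Multi-step and adaptive forecast

The adaptive forecast regresses $y_{t+h}$ directly on $Y_t$:

$$\check y_{n+h}=Y_n'V_{n-h+1}^{-1}\sum_{t=0}^{n-h}Y_ty_{t+h}.$$

It is usually recommended as protection against misspecification. For a correct model with one unit root and a fixed horizon, Ing, Lin and Yu [11] show that it is asymptotically no better than the plug-in forecast of the same order. Beyond the threshold this ranking is reversed, although the model is correct.

**Theorem 2.** *Under the assumptions of Theorem 1, for large $n$ and all $h\le n/2$,*

$$E(y_{n+h}-\check y_{n+h})^2\le(1+Ch/n)\,\sigma_h^2.$$

*Proof.* We have

$$\check y_{n+h}-e_1'A^hY_n=\sum_{j=0}^{h-1}\psi_j\,Y_n'V_{n-h+1}^{-1}M_j,\qquad M_j=\sum_{t=0}^{n-h}Y_t\epsilon_{t+h-j}.$$

Each $M_j$ is a sum of martingale differences. By (12) and Burkholder's inequality, $\|\Gamma_n^{-1/2}Y_n\|_6\le C$ and $\|\Gamma_n^{-1/2}M_j\|_6\le C\sqrt n$. By (7) and Lemma 3(a), $\|\Gamma_n^{1/2}V_{n-h+1}^{-1}\Gamma_n^{1/2}\|_6\le C/n$.

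By Hölder's inequality, the displayed difference has second moment at most $C(\sum_{j<h}|\psi_j|)^2/n\le Ch\sigma_h^2/n$. It is uncorrelated with the disturbances after time $n$, and the result follows. □

## 5. Conclusions

We have determined, with its constant, the horizon at which the mean square error of the least squares forecast breaks down. The result covers every nonexplosive AR($p$) process with disturbances satisfying (3). Below that horizon, estimated unit roots and superfluous lags add a relative error of at most order $h/n$, in agreement with the simulations of [13]. The horizon itself is of order $n^{2\alpha/(2+\alpha)}$ for a purely unstable model, and of order $n^{\alpha/2}$ as soon as one stable root or extra lag is present. The adaptive forecast stays within a bounded factor of the optimum up to half the sample size.

The results are for fixed coefficients, zero initial values and no deterministic terms. The transition between the two exponents, as stable roots approach the unit circle, is not treated here.
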